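# A SHORT CONVERGENCE PROOF FOR A THREE-TERM DAI-LIAO CONJUGATE GRADIENT METHOD UNDER SUFFICIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** By means of one potential function, a short proof is given of the global convergence of Y. Chen's truncated three-term Dai-Liao method for general functions. The assumptions are those used in the original proof: a bounded level set, a Lipschitz gradient, strong Wolfe steps and sufficient descent. The argument compares two consecutive iterations and replaces the whole Gilbert-Nocedal analysis. Sufficient descent is missing from the published statement, and a smooth example in the plane shows that the statement is false without it. A restart test removes the need for this assumption.

**Keywords.** Conjugate gradient; unconstrained optimization; sufficient descent; potential function; global convergence.

**AMS subject classifications.** 65K05; 90C26; 90C30.

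## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a common choice for the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ has a continuous gradient $g$. Their iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad d_0=-g_0. \tag{1.1}$$

Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical directions are $d_{k+1}=-g_{k+1}+\beta_kd_k$. For nonconvex $f$, global convergence means

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

Powell [10] showed that (1.2) can fail for the Polak-Ribière method. Gilbert and Nocedal [6] proved (1.2) for nonnegative parameters $\beta_k$ that are bounded, and small after short steps (Property (∗)). Besides standard conditions on $f$ and the line search, they assumed sufficient descent:

$$g_k^{\mathrm T}d_k\le -c\|g_k\|^2\quad\text{for some } c>0 \text{ and all } k. \tag{1.3}$$

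Their proof by contradiction has three stages. The changes in the unit directions are shown to be square summable. An estimate of products of the $\beta_k$ then yields blocks of iterations in which most steps are long. Finally, such a block is shown to leave the level set. Dai and Liao [4] adapted this scheme to their method. Hager and Zhang [7] gave the shortest version known to us. It uses a bound $|\beta_k|\le C\|s_k\|$ and the arithmetic-geometric mean inequality in place of counting, but it still needs square summability, blocks and products.

Starting from Perry's matrix [9], Chen [2] obtained a three-term Dai-Liao method. The main result, [2, Theorem 3.2], asserts (1.2) for a truncated form of that method with strong Wolfe steps. Its proof uses the Zoutendijk condition and three further lemmas, and refers to [6] for the last two stages above.

Our purpose is to replace all three stages by one observation. If $\|d_k\|\to\infty$ while the iterates stay bounded, then

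$$V_k=\ln\|d_k\|-C\,\frac{d_k^{\mathrm T}x_k}{\|d_k\|}$$

tends to $+\infty$. Yet for a suitable constant $C$, the inequality $\ln\beta\le\beta-1$ shows that $V_k$ eventually decreases. We keep from [6] the idea that long directions turn slowly, and from [7] the linear bound on $\beta_k$. We have not found the potential $V_k$ in earlier work.

The statement of [2, Theorem 3.2] needs one correction. Its proof applies (1.3) to the truncated directions, in [2, (3.26) and (3.30)], although (1.3) is established there only for the untruncated ones. Without (1.3) the theorem is false, so it cannot be proved exactly as printed. Under its printed hypotheses we prove

$$\liminf_{k\to\infty}|g_k^{\mathrm T}d_k|=0,$$

which gives (1.2) as soon as (1.3) holds.

Section 2 recalls the method. Section 3 contains the new proof, in Lemma 3.2 and Theorem 3.2, and a restart test that guarantees (1.3). Section 4 gives the counterexample to the printed statement, and Section 5 concludes.

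## 2. The three-term Dai-Liao method

The method of [2] uses the coefficients

$$a_k=\frac{g_{k+1}^{\mathrm T}(y_k-s_k)}{d_k^{\mathrm T}y_k},\qquad b_k=-\frac{g_{k+1}^{\mathrm T}s_k}{s_k^{\mathrm T}y_k}=-\frac{g_{k+1}^{\mathrm T}d_k}{d_k^{\mathrm T}y_k}. \tag{2.1}$$

Fix $0<\rho<\sigma<1$. For uniformly convex functions, the direction is

$$d_{k+1}=-g_{k+1}+a_kd_k+b_ky_k, \tag{2.2}$$

and the steps satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\rho\,\alpha_kg_k^{\mathrm T}d_k, \tag{2.3}$$

$$g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k. \tag{2.4}$$

For general functions, the direction is truncated to

$$d_{k+1}=-g_{k+1}+a_k^+d_k+b_ky_k,\qquad a_k^+=\max\{a_k,0\}, \tag{2.5}$$

and the steps satisfy the strong Wolfe conditions, namely (2.3) and

$$|g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k. \tag{2.6}$$

Unless stated otherwise, runs are infinite and $g_k\ne0$ for all $k$. Every direction then satisfies $g_k^{\mathrm T}d_k<0$. For (2.2) this follows by induction from (2.4) and Lemma 3.1 below. For (2.5) it is forced by (2.6), because $g_k^{\mathrm T}d_k=0$ would make the denominators in (2.1) vanish.

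**Remark 2.1.** The algorithm in [2] also contains Andrei's acceleration [1], which rescales a trial step by secant interpolation of the directional derivative. The analysis in [2] concerns the iteration (1.1), with the line search conditions holding for the step actually taken. We use the same convention.

Imposing the conditions only on the trial step would not suffice, even for uniformly convex $f$. Let $n=1$ and let $f'$ be odd and continuous, with slope $3/2$ on $[0,1/2]$ and slope $1/2$ beyond. The trial step from $\pm1$ to $\pm1/2$ changes $f'$ from $\pm1$ to $\pm3/4$, and is a strong Wolfe step for $\rho=10^{-4}$, $\sigma=0.8$. The secant rule multiplies it by $4$ and lands at $\mp1$. There $a_k=0$ and $d_{k+1}=-2g_{k+1}$, so the iteration can cycle.

## 3. Convergence analysis

The hypotheses on $f$ are those of [2].

**Assumption A.**

(i) The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

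(ii) $f\in C^1(\mathbb R^n)$, and $g$ is Lipschitz with constant $L$ on a neighborhood of $\Omega$.

Wolfe steps along descent directions keep the iterates in the compact set $\Omega$. Hence $f_k$ is bounded below, and $\|g_k\|\le\Gamma$ for some $\Gamma$. Summing (2.3) gives

$$\sum_{k\ge0}\alpha_k|g_k^{\mathrm T}d_k|<\infty. \tag{3.1}$$

Either of (2.4) and (2.6), together with $\|y_k\|\le L\|s_k\|$, gives

$$(1-\sigma)|g_k^{\mathrm T}d_k|\le d_k^{\mathrm T}y_k\le L\alpha_k\|d_k\|^2. \tag{3.2}$$

We first treat descent and the uniformly convex case. The proof for general functions uses neither result.

**Lemma 3.1.** *Suppose that $s_k^{\mathrm T}y_k>0$. The direction (2.2) satisfies $g_{k+1}^{\mathrm T}d_{k+1}\le-\|g_{k+1}\|^2$. The direction (2.5) violates this inequality if and only if*

$$g_{k+1}^{\mathrm T}y_k<0<g_{k+1}^{\mathrm T}s_k. \tag{3.3}$$

*Proof.* Put $P=g_{k+1}^{\mathrm T}s_k$ and $Q=g_{k+1}^{\mathrm T}y_k$. By (2.1), the quantity $(g_{k+1}^{\mathrm T}d_{k+1}+\|g_{k+1}\|^2)\,s_k^{\mathrm T}y_k$ equals $(Q-P)P-PQ=-P^2$ for (2.2). For (2.5) it equals $(Q-P)^+P-PQ=-P\min\{P,Q\}$, which is positive exactly when $Q<0<P$. □

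The next result is [2, Theorem 3.1]. We include the standard argument for completeness.

**Theorem 3.1.** *Suppose that Assumption A holds and that $(g(x)-g(z))^{\mathrm T}(x-z)\ge m\|x-z\|^2$ on $\Omega$ for some $m>0$. Then the method (1.1), (2.2) with Wolfe steps satisfies $\|g_k\|\to0$.*

*Proof.* Since $s_k^{\mathrm T}y_k\ge m\|s_k\|^2$ and $\|y_k\|\le L\|s_k\|$, formula (2.2) gives $\|d_k\|\le K\|g_k\|$ with $K=1+(2L+1)/m$. Lemma 3.1 and (3.2) then give $\alpha_k\ge(1-\sigma)/(LK^2)$. By (3.1), $\sum\|g_k\|^2<\infty$. □

We turn to general functions. The following lemma is a statement about sequences only.

**Lemma 3.2.** *Let $\{x_k\}$ and $\{p_k\}$ be bounded sequences in $\mathbb R^n$, and let $C\ge0$. Suppose that $s_k=x_{k+1}-x_k=\alpha_kd_k$ with $\alpha_k>0$, and that*

$$d_{k+1}=p_k+\beta_kd_k,\qquad 0\le\beta_k\le\tfrac12+C\|s_k\|.$$

*Then $\|d_k\|$ does not tend to infinity.*

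*Proof.* Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k=d_k/\|d_k\|$ and $\nu_k=\beta_k\|d_k\|/\|d_{k+1}\|$. Then

$$u_{k+1}-\nu_ku_k=\frac{p_k}{\|d_{k+1}\|}\to0.$$

The $u_k$ are unit vectors and $\nu_k\ge0$, so $\nu_k\to1$ and $u_{k+1}-u_k\to0$. In particular, $\beta_k>0$ for large $k$.

Let $V_k=\ln\|d_k\|-Cu_k^{\mathrm T}x_k$. Since $\{x_k\}$ is bounded, $V_k\to+\infty$. On the other hand, $u_k^{\mathrm T}s_k=\|s_k\|$ and $\ln\beta_k\le\beta_k-1$ give

$$V_{k+1}-V_k=\big(\ln\beta_k-C\|s_k\|\big)-\ln\nu_k-C(u_{k+1}-u_k)^{\mathrm T}x_{k+1}\le-\tfrac12+o(1).$$

Thus $V_k$ eventually decreases, a contradiction. □

**Theorem 3.2.** *Suppose that Assumption A holds. Consider the method (1.1), (2.5) with steps satisfying the strong Wolfe conditions (2.3) and (2.6). Then*

$$\liminf_{k\to\infty}|g_k^{\mathrm T}d_k|=0. \tag{3.4}$$

*In particular, if the sufficient descent condition (1.3) holds, then $\liminf_{k\to\infty}\|g_k\|=0$. Both assertions remain true if (2.5) is replaced by the restart $d_{k+1}=-g_{k+1}$ at any set of iterations.*

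*Proof.* If (3.4) fails, there is $\delta>0$ with $|g_k^{\mathrm T}d_k|\ge\delta$ for all $k$. Then $\alpha_k\to0$ by (3.1), and so $\|d_k\|\to\infty$ by (3.2). From (2.1), (2.6) and (3.2),

$$|b_k|\le\frac{\sigma}{1-\sigma},\qquad 0\le a_k^+\le\frac{\Gamma(L+1)}{(1-\sigma)\delta}\,\|s_k\|.$$

Hence Lemma 3.2 applies with $p_k=-g_{k+1}+b_ky_k$ and $\beta_k=a_k^+$, or with $p_k=-g_{k+1}$ and $\beta_k=0$ at a restart. This contradicts $\|d_k\|\to\infty$ and proves (3.4). Under (1.3) we have $c\|g_k\|^2\le|g_k^{\mathrm T}d_k|$, and (1.2) follows. □

One sign test makes the descent assumption unnecessary.

**Corollary 3.1.** *Suppose that Assumption A holds. In the method (1.1), (2.5) with strong Wolfe steps, take $d_{k+1}=-g_{k+1}$ whenever (3.3) holds. Then the method is well defined, and it either reaches a stationary point or satisfies (1.2).*

*Proof.* For a $C^1$ function bounded below, a strong Wolfe step exists along every descent direction [8, Lemma 3.1]. By induction, (3.2) and Lemma 3.1 show that the directions are defined and satisfy (1.3) with $c=1$ until a stationary point is reached. If none is reached, Theorem 3.2 applies. □

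By Lemma 3.1, the test leaves unchanged every run that satisfies (1.3) with $c=1$, the value used in [2].

**Remark 3.1.** The term $\frac12$ in Lemma 3.2 is included so that the lemma also proves the Gilbert-Nocedal theorem [6, Theorem 4.3]. In that setting, suppose $\inf\|g_k\|>0$. Sufficient descent and the Zoutendijk condition $\sum(g_k^{\mathrm T}d_k)^2/\|d_k\|^2<\infty$ give $\|d_k\|\to\infty$. Property (∗) provides $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ when $\|s_k\|\le\lambda$. Thus $0\le\beta_k\le\frac12+(b/\lambda)\|s_k\|$, and Lemma 3.2 with $p_k=-g_{k+1}$ gives a contradiction.

## 4. A counterexample without sufficient descent

This section is not needed for the proofs above. It shows that (1.3) cannot be dropped from Theorem 3.2, even for the values $\rho=10^{-4}$, $\sigma=0.8$ used in the experiments of [2]. As in the examples of Powell [10] and Dai [3], the iterates approach a cycle while one coordinate decays geometrically. See [5] for recent counterexamples for other methods, with unbounded level sets.

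**Proposition 4.1.** *Let $0<\rho\le0.01$ and $0.8\le\sigma<1$. There exist $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumption A, and an infinite run of (1.1), (2.5) with descent directions and strong Wolfe steps, such that $\|g_k\|\ge1$ for all $k\ge1$.*

*Proof.* Write points as $(t,h)$, and let $h_0>0$ be a small number fixed below. Using smooth cutoffs, choose $f$ equal to $t^2+h^2$ outside a large disc and given as follows on five discs of radius $1/2$:

$$f(t,h)=\begin{cases}1-4h_0t&\text{around }(0,0),\\ h(10-2|t|)&\text{around }(\pm3,0),\\ h(|t|-4)&\text{around }(\pm5,0).\end{cases}$$

This function is coercive and has a bounded Hessian, so Assumption A holds. On the four outer discs, it is even in $t$ and independent of $h_0$.

Say that iteration $k$ is *in state $h$* if $x_k=(\pm3,h)$ and $d_k$ is a positive multiple of $(\pm1,0)$, with the same sign. Let $I=[1/6,2/9]$. We claim that, for every small $h>0$, two strong Wolfe steps lead from state $h$ to state $\mu h$ for some $\mu\in I$. By symmetry, we may take $x_k=(3,h)$.

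*The two steps.* For $\mu\in I$, let $\ell>8$ be the positive root of

$$\ell(\ell-8)=\tfrac32(1-\mu)h^2, \tag{4.1}$$

and set $x_{k+1}=(\ell-3,h)$ and $x_{k+2}=(-3,\mu h)$. All limits below are taken as $h\to0$ and are uniform in $\mu\in I$. We have $\ell\to8$, so for small $h$,

$$g_k=(-2h,4),\qquad g_{k+1}=(h,\ell-7),\qquad g_{k+2}=(2\mu h,4),$$

$$s_k=(\ell-6,0),\qquad s_{k+1}=-(\ell,(1-\mu)h).$$

These formulas give the following limits.

| $j$ | $(f_j-f_{j+1})/h$ | $g_j^{\mathrm T}s_j/h$ | $g_{j+1}^{\mathrm T}s_j/h$ | $y_j$ | $g_{j+1}^{\mathrm T}(y_j-s_j)$ |
|---|---|---|---|---|---|
| $k$ | $3$ | $-4$ | $2$ | $(0,-3)$ | $-3$ |
| $k+1$ | $1-4\mu$ | $-(9-\mu)$ | $-(4+12\mu)$ | $(0,3)$ | $12$ |

On $I$ we have

$$\frac{1-4\mu}{9-\mu}\ge\frac1{79}>\rho,\qquad \frac{4+12\mu}{9-\mu}\le\frac{60}{79}<\sigma.$$

So for small $h$, both steps are descent steps and satisfy the strong Wolfe conditions.

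*The directions.* The step $s_k$ is a positive multiple of $d_k$. The table gives $a_k<0$, and $b_k=-1/3$ exactly. By (2.5) and (4.1),

$$d_{k+1}=-g_{k+1}-\tfrac13y_k=\Big(-2h,\,-\tfrac43(\ell-8)\Big)=\frac{2h}{\ell}\,s_{k+1}.$$

Thus the second step also follows the direction of the method. The table now gives $a_{k+1}>0$, so

$$d_{k+2}=-g_{k+2}+\frac{g_{k+2}^{\mathrm T}(y_{k+1}-s_{k+1})}{s_{k+1}^{\mathrm T}y_{k+1}}\,s_{k+1}-\frac{g_{k+2}^{\mathrm T}s_{k+1}}{s_{k+1}^{\mathrm T}y_{k+1}}\,y_{k+1}.$$

Write $d_{k+2}=(D_1,D_2)$. Since $s_{k+1}^{\mathrm T}y_{k+1}/h\to5-13\mu>0$,

$$hD_1\to\frac{-96}{5-13\mu},\qquad D_2\to-4+\frac{-12(1-\mu)+3(4+12\mu)}{5-13\mu}=\frac{20(5\mu-1)}{5-13\mu}.$$

For small $h$, therefore, $D_1<0$ throughout $I$, while $D_2$ is negative at $\mu=1/6$ and positive at $\mu=2/9$. As $D_2$ is continuous in $\mu$, it vanishes at some $\mu\in I$. With this choice, iteration $k+2$ is in state $\mu h$, as claimed.

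*The start.* Fix $h_0\le1/10$ so that the claim holds for all $0<h\le h_0$. Let $x_0=(0,h_0)$, so that $d_0=-g_0=(4h_0,0)$, and step to $x_1=(3,h_0)$. Then

$$f_0-f_1=1-4h_0,\qquad g_0^{\mathrm T}s_0=-12h_0,\qquad g_1^{\mathrm T}s_0=-6h_0.$$

This is a strong Wolfe step with $b_0=1$. Hence $d_1=(1+a_0^+)d_0$, and iteration $1$ is in state $h_0$. Repeated use of the claim gives an infinite run. For $k\ge1$, the second component of $g_k$ is either $4$ or $\ell-7>1$. □

At the truncated directions of this run, $g_{k+1}^{\mathrm T}d_{k+1}=O(h^2)$. So (3.4) holds, while (1.2) and (1.3) both fail. We do not know whether such an example exists for every $\sigma$.

## 5. Conclusions

Under Assumption A, strong Wolfe steps and sufficient descent, the global convergence of the truncated three-term Dai-Liao method follows from a one-step estimate of $\ln\|d_k\|-Cd_k^{\mathrm T}x_k/\|d_k\|$. No square summability of the changes of direction, blocks of iterations or product estimates are required. The same estimate proves the Gilbert-Nocedal theorem. Sufficient descent cannot in general be omitted, but restarting when (3.3) holds secures it, using inner products that the method already computes.
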